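# A sharp concentration principle for lowband graph signals and the worst-case threshold of $L_1$ recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A lowband signal on a connected graph is known to have a large support. This article asks how much of the signal can nevertheless lie on $k$ nodes. We consider cutoff frequencies $\lambda<1$ and graphs whose cuts all have weight at least 1, such as connected unweighted graphs. Unless the graph is too small to carry a non-constant lowband signal, the energy profile of every lowband signal is majorized by that of a quarter period of a cosine. This bound is optimal for the class. We deduce that $L_1$ minimization corrects $k$ arbitrary errors on all graphs of the class with more than $2k$ nodes if and only if $\lambda\le 4\sin^2(\frac{\pi}{12k})$. For $k\ge2$, the threshold is the same for unweighted graphs. The exact condition for $L_p$ minimization, $0<p<1$, is also given.**

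***Index Terms*—graph signal processing, uncertainty principle, lowband graph signals, majorization, sparse recovery**

## I. Introduction

Uncertainty principles for bandlimited functions come in two strengths. Some forbid a small support, while others bound the share of the energy that a small set can hold. On the real line, the second kind goes back to the theory of prolate functions [1]. The conjecture of Donoho and Stark [2] that intervals hold the largest share was recently proved in [3]. Bounds of this kind also explain Logan's phenomenon, by which $L_1$ minimization removes sparse errors of any amplitude from a bandlimited function [2], [4].

For graphs, Mazarguil, Oudre and Vayatis [5] obtained a principle of the first kind that does not depend on the structure of the graph. On a large enough connected graph, a non-null signal $\mathbf x$ with frequencies in $[0,\lambda]$ satisfies

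$$\|\mathbf x\|_0\ \ge\ C(\lambda)=\frac12\left(\frac{\pi}{\cos^{-1}(1-\lambda/2)}-1\right).\tag{1}$$

They conclude that a decomposition into a lowband signal and fewer than $C(\lambda)/2$ errors is the unique sparsest one. They compute this decomposition by $L_1$ minimization and certify the output afterwards. This raises a question: how many errors is the $L_1$ program guaranteed to correct, on every graph, when only $\lambda$ is known?

An answer requires a principle of the second kind. The exact characterizations of concentration and of $L_1$ recovery in [6] involve the eigenvectors of the given graph. The estimates of [7], [8] rest on Poincaré inequalities, and involve the signal only through its smoothness or a Bernstein inequality. For a single node of a regular graph, [9] gives a concentration bound of order $\sqrt\lambda$ for the normalized Laplacian, which is sharp up to a constant factor.

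The closest sharp result known to us is Chiti's theorem [10], which compares a single Dirichlet eigenfunction of a Euclidean domain with the ground state of a ball. Its proof uses the eigenvalue equation pointwise, and a sum of eigenfunctions satisfies no such equation. Like [10] and [11], we work with the partial sums of a decreasing rearrangement. We replace the missing equation by a maximum principle over all lowband signals and all set sizes at once.

The main contribution of this article is the optimal graph-independent bound on the energy that a lowband signal can place on $k$ nodes. It holds for $\lambda<1$, on graphs with cuts of weight at least 1 and at least $C(\lambda)$ nodes. From it we derive the exact worst-case threshold of $L_1$ recovery in this class, $k\le (2C(\lambda)+1)/6$. This is about two thirds of the range certified in [5].

## II. Concentration principle for lowband graph signals

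### A. Notation and Background

Let $\mathcal G$ be an undirected graph with $N\ge2$ nodes, non-negative edge weights $A_{uv}$ and combinatorial Laplacian $\mathbf L$. We call $\mathcal G$ **admissible** if the edges leaving any non-empty proper set of nodes have total weight at least 1. Connected unweighted graphs are admissible. A weighted graph with minimum cut $\eta>0$ becomes admissible once its weights and frequencies are divided by $\eta$.

Signals are real, and $\mathbf x_{\mathcal S}$ is the restriction of $\mathbf x$ to a set of nodes $\mathcal S$. The space $\mathrm{PW}_{\mathcal G}(\lambda)$ is spanned by the eigenvectors of $\mathbf L$ with eigenvalue in $[0,\lambda]$. Throughout the article,

$$0<\lambda<1,\qquad \lambda=2-2\cos\theta\quad(0<\theta<\pi/3),\qquad m=\lceil C(\lambda)\rceil\ge2 .$$

For $\lambda\ge1$, inequality (1) is trivial. Let $c_i=\cos((i-\frac12)\theta)$, so that $c_1>\dots>c_m>0\ge c_{m+1}$. The **quarter cosine** and its concentration ratios are

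$$\mathbf z=(c_1,\dots,c_m,0,0,\dots),\qquad \rho_p(k,\lambda)=\frac{\sum_{i\le k}z_i^p}{\sum_{i\le m}z_i^p}.\tag{2}$$

Both depend continuously on $\lambda$. For $k\le m$,

$$\rho_1(k,\lambda)=\frac{\sin k\theta}{\sin m\theta},\qquad \rho_2(k,\lambda)=\frac{2k\sin\theta+\sin 2k\theta}{2m\sin\theta+\sin 2m\theta}.\tag{3}$$

The condition $N\ge m$ below is needed only because of constant signals. It holds whenever $\mathrm{PW}_{\mathcal G}(\lambda)$ contains any other signal (Lemma 3).

### B. Cautionary example: smoothness is not enough

The proof of (1) uses the lowband hypothesis only through the inequality $\mathbf x^T\mathbf L\mathbf x\le\lambda\|\mathbf x\|_2^2$. On a path, the signal $x_i=(1-\sqrt\lambda)^i$ satisfies this inequality, and its first node holds a share of the energy larger than $2\sqrt\lambda-\lambda$. For lowband signals, the optimal bound on this share turns out to be asymptotic to $\frac4\pi\sqrt\lambda$. The sharp constant therefore cannot be derived from smoothness alone. The additional property we use is that $\mathbf L\mathbf x$ is again lowband.

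### C. Concentration principle

***Theorem** 1 (Lowband concentration principle):* Let $\mathcal G$ be admissible with $N\ge m$, and let $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ be non-null. For every set $\mathcal S$ of $k$ nodes with $1\le k<m$,

$$\|\mathbf x_{\mathcal S}\|_2^2\ <\ \rho_2(k,\lambda)\,\|\mathbf x\|_2^2 .\tag{4}$$

For all $\lambda$ and $k$, the constant is optimal among admissible graphs. When $2C(\lambda)$ is an integer, it is also optimal among connected unweighted graphs.

*Sketch of proof:* Choose the lowband signal and the size $k$ for which the concentration is largest relative to that of $\mathbf z$. If $k<m$, maximality forces the sorted signal to drop after rank $k$ at least as fast as $\mathbf z$. Unless $\mathbf x$ is an eigenvector that follows the cosine, $\mathbf L\mathbf x$ would then be more concentrated than $\mathbf x$, which is impossible. The complete proof is in Appendix A, and optimality is shown in Appendix C.

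Since $\rho_2(k,\lambda)<1$, Theorem 1 contains (1). It states that, at equal energy, the squared entries of $\mathbf x$ are majorized by those of $\mathbf z$. By the Hardy–Littlewood–Pólya inequality [12], $\sum f(x_i^2)\le\sum f(z_i^2)$ for every continuous convex $f$ with $f(0)=0$. This gives the following result.

***Corollary** 1 (Norms and entropy):* Under the hypotheses of Theorem 1, for $0<p\le2\le q\le\infty$,

$$\frac{\|\mathbf x\|_q}{\|\mathbf x\|_p}\le\frac{\|\mathbf z\|_q}{\|\mathbf z\|_p},$$

and the Shannon entropy of $(x_i^2/\|\mathbf x\|_2^2)_i$ is at least that of $(z_i^2/\|\mathbf z\|_2^2)_i$. Both bounds are optimal among admissible graphs.

Let $\mathbf B$ be the orthogonal projector onto $\mathrm{PW}_{\mathcal G}(\lambda)$. The case $k=1$ of (4) bounds every diagonal entry of $\mathbf B$ by $\rho_2(1,\lambda)$, which is asymptotic to $\frac4\pi\sqrt\lambda$ as $\lambda\to0$.

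Theorem 1 also applies to signals that are not lowband. For a unit signal, let $\alpha=\|\mathbf x_{\mathcal S}\|_2$ and $\beta=\|\mathbf B\mathbf x\|_2$. Then $\cos^{-1}\alpha+\cos^{-1}\beta\ge\cos^{-1}\|\mathbf B\mathbf D_{\mathcal S}\|$, where $\mathbf D_{\mathcal S}$ is the projector onto $\mathcal S$ [6, Theorem 3.1]. By (4), the right-hand side is at least $\cos^{-1}\sqrt{\rho_2(k,\lambda)}$, which no longer depends on the graph.

## III. Exact threshold for sparse-lowband decomposition

### A. Relaxed decomposition of a signal

We observe $\mathbf x=\mathbf s+\mathbf t$, where $\mathbf s\in\mathrm{PW}_{\mathcal G}(\lambda)$ and $\mathbf t$ is a sparse error. For $0<p\le1$, the **$L_p$ program** is

$$\min_{\mathbf t'}\ \|\mathbf t'\|_p^p\quad\text{subject to}\quad \mathbf x-\mathbf t'\in\mathrm{PW}_{\mathcal G}(\lambda).\tag{5}$$

***Definition** 1 (Error correction):* The $L_p$ program **corrects $k$ errors** on $\mathcal G$ if $\mathbf t$ is the unique solution of (5) for every $\mathbf s\in\mathrm{PW}_{\mathcal G}(\lambda)$ and every $\mathbf t$ with $\|\mathbf t\|_0\le k$.

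Constant signals are lowband, so this requires $N>2k$. Error correction is governed by concentration in $L_p$. Majorization of the squares does not by itself give the sharp $L_p$ bound, because flattening the top $k$ values of $\mathbf z$ at constant energy increases their sum. A second argument shows that the quarter cosine is still extremal.

***Theorem** 2 ($L_p$ concentration):* Let $\mathcal G$ be admissible with $N\ge m$, let $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ be non-null, and let $0<p\le1$. For every set $\mathcal S$ of $k$ nodes with $1\le k\le m/2$,

$$\|\mathbf x_{\mathcal S}\|_p^p\ <\ \rho_p(k,\lambda)\,\|\mathbf x\|_p^p .\tag{6}$$

The constant is optimal among admissible graphs.

*Sketch of proof:* Theorem 1, applied to $\mathbf L\mathbf x$, gives $m-1$ linear constraints on the sorted values of $\mathbf x$. An explicit non-negative combination of them controls the $k$ largest values. Theorem 1, applied to $\mathbf x$, controls the others. See Appendices B and C.

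### B. Recovery threshold

***Theorem** 3 (Exact recovery threshold):* Let $k\ge1$, $0<\lambda<1$ and $0<p\le 1$.

(a) The $L_p$ program corrects $k$ errors on every admissible graph with $N>2k$ if and only if $\rho_p(k,\lambda)\le\frac12$.

(b) For $p=1$, this condition is

$$\lambda\ \le\ \lambda_k^*=4\sin^2\frac{\pi}{12k},\qquad\text{or equivalently}\qquad k\le\frac{2C(\lambda)+1}{6}.\tag{7}$$

(c) If $k\ge2$ and $\lambda>\lambda_k^*$, the $L_1$ program fails to correct $k$ errors on some connected unweighted planar graph with $N>2k$.

*Sketch of proof:* Sufficiency follows from Theorem 2 and the null space property. For necessity, we attach a path to a large complete bipartite graph and subtract a constant from one of its eigenvectors. See Appendix C.

By Riemann sums, as $\lambda\to0$ the number of errors that can always be corrected is asymptotic to $t_p/\sqrt\lambda$, where $t_p\in(0,\pi/2)$ solves

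$$\int_0^{t_p}\cos^pt\,dt=\frac12\int_0^{\pi/2}\cos^pt\,dt .$$

We have $t_1=\pi/6$. As $p\to0$, $t_p$ tends to $\pi/4$, which corresponds to the criterion $C(\lambda)/2$ of [5].

## IV. Illustrations

The values in this section are evaluations of closed formulas.

### A. Comparison of recovery criteria

The uniqueness criterion $k<C(\lambda)/2$ is equivalent to $\lambda<2-2\cos\frac{\pi}{4k+1}$.

| Number of errors $k$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Uniqueness cutoff of [5] | 0.1206 | 0.0581 | 0.0223 | 0.00587 |
| $L_1$ threshold $\lambda_k^*$ | 0.0681 | 0.0304 | 0.0110 | 0.00274 |

For every $\lambda$ strictly between the two rows, there is an unweighted graph and a corrupted signal whose sparsest decomposition is unique but is not returned by the $L_1$ program.

The coherence criterion of [6] guarantees $L_1$ recovery when $k<1/(2K\nu^2)$. Here $K=\dim\mathrm{PW}_{\mathcal G}(\lambda)$, and $\nu$ is the largest absolute entry of the first $K$ eigenvectors. Because it uses the eigenvectors, it can be stronger than (7) on a particular graph.

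It can also be void when (7) is not. Let $C(\lambda)$ be an integer, and take a tree with three legs, two of $m$ nodes and one of growing length. The signal equal to $\mathbf z$ and $-\mathbf z$ on the short legs and to 0 elsewhere is an eigenvector for $\lambda$, and this eigenvalue has multiplicity at most 3. Hence $\nu$ stays bounded away from 0 while $K\to\infty$.

### B. The Minnesota experiment

The denoising experiment of [5] has $C(\lambda)/2\approx11.05$, so $(2C(\lambda)+1)/6\approx7.53$. Theorem 3 guarantees in advance that any 7 errors are corrected, whatever their positions and amplitudes. The success reported there with 11 errors depends on the graph or on the error pattern, since 8 errors defeat the program on some unweighted graph with the same cutoff. Moreover $\rho_2(11,\lambda)\approx0.805$, so erasing any 11 nodes leaves more than 19% of the energy of every lowband signal.

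## V. Conclusion

For cutoffs below 1 and admissible graphs with at least $C(\lambda)$ nodes, the quarter cosine is the extremal energy profile of lowband signals, whatever the number of active frequencies. It gives sharp norm and entropy inequalities and the exact worst-case threshold of $L_p$ recovery for $0<p\le1$.

Three points are not settled here. The $L_1$ threshold for a single error on unweighted graphs is only shown to be at least $\lambda_1^*=2-\sqrt3$. Theorem 2 is proved for $k\le m/2$, which is the range needed for recovery. Finally, our extremal graphs have nodes of large degree, and the exact constants under a degree bound remain to be found.

## Appendix A
## Proof of Theorem 1

Let $\mathcal G$ be admissible. Given a signal $\mathbf x$, we number the nodes so that $y_i=|x_i|$ is non-increasing, and write $x_i=\sigma_iy_i$ with $\sigma_i=\pm1$. For any sequence $w$, let $\Delta w_i=w_i-w_{i+1}$. We set

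$$F_i=\sum_{j=1}^ic_j=\frac{\sin i\theta}{2\sin(\theta/2)},\qquad Z_i=\sum_{j=1}^ic_j^2 .$$

Since $c_0=c_1$ and $c_{i-1}+c_{i+1}=(2-\lambda)c_i$, we have

$$\Delta c_i=\lambda F_i.\tag{8}$$

The first lemma is a bilinear form of the sorting inequality used in [5], [13].

***Lemma** 1 (Sorting):* If $w_1\ge\dots\ge w_N\ge0$, then

$$\sum_{i}\sigma_iw_i(\mathbf L\mathbf x)_i\ \ge\ \sum_{i<N}\Delta w_i\,\Delta y_i .$$

*Proof:* The left-hand side equals $\sum_{a<b}A_{ab}(\sigma_aw_a-\sigma_bw_b)(x_a-x_b)$. Whether or not $\sigma_a=\sigma_b$,

$$(\sigma_aw_a-\sigma_bw_b)(x_a-x_b)\ \ge\ (w_a-w_b)(y_a-y_b)\ \ge\sum_{a\le i<b}\Delta w_i\,\Delta y_i,$$

because all the differences $\Delta w_i$ and $\Delta y_i$ are non-negative. After summation, the coefficient of $\Delta w_i\Delta y_i$ is the weight of the edges leaving $\{1,\dots,i\}$, which is at least 1. ∎

***Lemma** 2 (Comparison with the cosine):* If $1\le k<\min(m,N)$, then

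$$\sum_{i\le k}x_i(\mathbf L\mathbf x)_i\ \ge\ \lambda\sum_{i\le k}y_i^2+y_k\Big(\frac{c_{k+1}}{c_k}\,y_k-y_{k+1}\Big).\tag{9}$$

*Proof:* By Lemma 1 with $w=(y_1,\dots,y_k,0,\dots,0)$, the left-hand side is at least $\sum_{i<k}(\Delta y_i)^2+y_k(y_k-y_{k+1})$. We conclude with the classical ground state identity

$$\sum_{i<k}(\Delta y_i)^2+\Big(1-\frac{c_{k+1}}{c_k}\Big)y_k^2-\lambda\sum_{i\le k}y_i^2=\sum_{i<k}c_ic_{i+1}\Big(\frac{y_i}{c_i}-\frac{y_{i+1}}{c_{i+1}}\Big)^2\ge0,$$

which follows by expanding the squares and using the recurrence for $c_i$. ∎

The next lemma is a form of the known Faber–Krahn inequality for graphs (see [14]).

***Lemma** 3 (Eigenvectors):* An eigenvector $\mathbf u$ with eigenvalue in $(0,\lambda]$ has at least $m$ positive and $m$ negative entries.

*Proof:* The entries of $\mathbf u$ sum to zero, so its positive part $\mathbf u^+$ has $k$ non-zero entries with $1\le k<N$. On the support of $\mathbf u^+$ we have $\mathbf L\mathbf u^+\le\mathbf L\mathbf u$ entrywise. Hence $\langle\mathbf u^+,\mathbf L\mathbf u^+\rangle\le\lambda\|\mathbf u^+\|_2^2$. If $k<m$, Lemma 2 applied to $\mathbf u^+$ contradicts this inequality, since $y_{k+1}=0$ and $c_{k+1}>0$. The same argument applies to $-\mathbf u$. ∎

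**Proof of (4).** For $0\le k\le m$, let $\Psi_k$ be the maximum of $\|\mathbf x_{\mathcal S}\|_2^2$ over unit signals $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ and sets $\mathcal S$ of $k$ nodes. We must show that $\Psi_k/Z_k<1/Z_m$ for $1\le k<m$. Let

$$\kappa=\max_{1\le k\le m}\Psi_k/Z_k>0 .$$

If this maximum is attained only at $k=m$, the claim follows from $\Psi_m\le1$.

Otherwise, there are $k<m$ and a unit lowband signal $\mathbf x$ with $\sum_{i\le k}y_i^2=\Psi_k=\kappa Z_k$. The partial sums of $y_i^2$ up to ranks $k-1$ and $k+1$ are at most $\kappa Z_{k-1}$ and $\kappa Z_{k+1}$. Therefore

$$y_k\ge\sqrt\kappa\,c_k>0,\qquad y_{k+1}\le\sqrt\kappa\,c_{k+1},$$

and the last term of (9), which we call $R$, is non-negative.

The signal $\mathbf L\mathbf x$ is lowband and has norm at most $\lambda$. With $\mathcal S=\{1,\dots,k\}$, Lemma 2, the Cauchy–Schwarz inequality and the definition of $\Psi_k$ give

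$$\lambda\Psi_k+R\ \le\ \|\mathbf x_{\mathcal S}\|_2\,\|(\mathbf L\mathbf x)_{\mathcal S}\|_2\ \le\ \Psi_k\|\mathbf L\mathbf x\|_2\ \le\ \lambda\Psi_k .$$

Thus $\|\mathbf L\mathbf x\|_2=\lambda$ and $R=0$. The first equality forces $\mathbf L\mathbf x=\lambda\mathbf x$. The second gives $y_{k+1}=y_kc_{k+1}/c_k\ge\sqrt\kappa\,c_{k+1}$, so the same signal attains $\kappa$ at rank $k+1$.

Repeating the argument up to rank $m$, we obtain $\sum_{i\le m}y_i^2=\kappa Z_m$. By Lemma 3, $\mathbf x$ has at least $2m$ non-zero entries. Hence $\kappa Z_m<1$, which proves the claim. ∎

## Appendix B
## Proof of Theorem 2

We keep the notation of Appendix A, normalize $\mathbf x$ so that $\|\mathbf x\|_2^2=Z_m$, and set $e_i=y_i-z_i$.

**Linear constraints.** For $1\le j<m$, let $z^{(j)}=(z_1,\dots,z_j,0,\dots)$. Lemma 1, the Cauchy–Schwarz inequality and Theorem 1 applied to $\mathbf L\mathbf x$ give

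$$\sum_{i<m}\Delta z^{(j)}_i\Delta y_i\ \le\ \sqrt{Z_j}\,\sqrt{Z_j/Z_m}\;\|\mathbf L\mathbf x\|_2\ \le\ \lambda Z_j .$$

By (8) and summation by parts, $\sum_{i<m}\Delta z^{(j)}_i\Delta z_i=\lambda Z_j$. This yields the first of the following inequalities, and the second is the Cauchy–Schwarz inequality:

$$\sum_{i<m}\Delta z^{(j)}_i\,\Delta e_i\le0\quad(1\le j<m),\qquad\qquad\sum_{i\le m}z_ie_i\le0.\tag{10}$$

We define

$$a_i=(z_i/z_1)^{p-1}\ \ (i\le k),\qquad a_i=-\frac{k}{m-k}\ \ (k<i\le m),\qquad Q_i=\sum_{j\le i}a_j .$$

For $i\le k$ we have $1\le a_i\le z_1/z_i$. In particular, $Q_i\ge0$ for all $i\le m$.

***Lemma** 4 (Size of the weights):* $\lambda\sum_{i\le m}Q_i\le1$.

*Proof:* A direct computation gives

$$\sum_{i\le m}Q_i=\frac{km}2+\sum_{j=2}^k(m+1-j)(a_j-1).\tag{11}$$

Since $(m-\frac12)\theta<\frac\pi2$, we have $\lambda<\theta^2<\pi^2/(2m-1)^2$. If $m=2$ or $m=3$, then $k=1$, and the claim follows from $\lambda<1$ and $\frac32\lambda<\frac{3\pi^2}{50}$ respectively.

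Let $m\ge4$. For $j\le k\le m/2$ we have $z_j>1/\sqrt2$, and (8) gives $z_1-z_j\le\lambda j(j-1)/2$. Hence $a_j-1\le\lambda j(j-1)/\sqrt2$. Also, $\sum_{j\le k}j(j-1)=(k^3-k)/3\le m(m^2-4)/24$ and $\lambda m(m-1)<\pi^2/4$. The last sum in (11) is therefore at most

$$\frac{\lambda m(m-1)(m^2-4)}{24\sqrt2}\le\frac{\pi^2(m^2-4)}{96\sqrt2}\le\frac{3(m^2-4)}{40}.$$

Thus $\sum_iQ_i\le(13m^2-12)/40\le(2m-1)^2/10$, where the last step is equivalent to $(3m-4)(m-4)\ge0$. Finally, $\lambda\sum_iQ_i\le\pi^2/10<1$. ∎

***Lemma** 5 (Control of the largest values):* $\sum_{i\le m}a_ie_i\le0$.

*Proof:* Let $\gamma_i=Q_i/F_i\ge0$. This sequence is non-decreasing on $1\le i\le k$, because $a_i/z_i$ increases there. It is non-increasing on $k\le i\le m$, because $Q_i$ decreases and $F_i$ increases. Since $z_j=\sum_{i=j}^m\Delta z_i$, the number

$$r_j=\frac1{z_j}\sum_{i=j}^m\gamma_i\,\Delta z_i$$

is an average of $\gamma_j,\dots,\gamma_m$ with positive weights.

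We claim that $r_j\le\gamma_j$ for every $j\le m$. For $j\ge k$, this follows from monotonicity. Next, $\Delta z_i=\lambda F_i$ for $i<m$, and $\Delta z_m=c_m\le\lambda F_m$. Lemma 4 then gives $r_1\le1/z_1=\gamma_1$, that is,

$$\sum_{i=1}^m(\gamma_i-\gamma_1)\Delta z_i\le0 .$$

For $j<k$, the terms with $i<j$ are non-negative. Removing them gives $r_j\le\gamma_1\le\gamma_j$, which proves the claim.

For $j<m$, $r_j$ is a convex combination of $\gamma_j$ and $r_{j+1}$ with positive coefficients. The claim therefore implies $r_{j+1}\le r_j$. Consider

$$w=\sum_{j<m}(r_j-r_{j+1})\,z^{(j)} .$$

We have $w_i=(r_i-\gamma_m)z_i$ for $i\le m$. For $i<m$, it follows that $\Delta w_i=(\gamma_i-\gamma_m)\Delta z_i=\lambda(Q_i-\gamma_mF_i)$. The first part of (10) and a summation by parts, in which $Q_m-\gamma_mF_m=0$, give

$$0\ \ge\ \sum_{i<m}(Q_i-\gamma_mF_i)\,\Delta e_i=\sum_{i\le m}(a_i-\gamma_mz_i)\,e_i .$$

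The lemma follows from $\gamma_m\ge0$ and the second part of (10). ∎

**Proof of (6).** We discard the final indices where $y_i=z_i=0$, which contribute nothing. If a finite sequence $d_i$ has non-negative tail sums and $\psi_i$ is positive and non-decreasing, summation by parts gives

$$\sum_{i\ge j}\psi_id_i\ \ge\ \psi_j\sum_{i\ge j}d_i .\tag{12}$$

By Theorem 1, the tail sums of $y_i^2-z_i^2$ are non-negative, and the one starting at $k+1\le m$ is positive. By (12) with $\psi_i=1/(y_i+z_i)$, the same is true of $e_i$.

Now take $d_i=e_i$ and $\psi_i=p\int_0^1((1-t)z_i+ty_i)^{p-1}dt$, so that $\psi_ie_i=y_i^p-z_i^p$. These weights are finite and non-decreasing. They are at least $pz_1^{p-1}$, since $y_1\le z_1$ by Theorem 1. Hence

$$T:=\sum_{i>k}(y_i^p-z_i^p)\ \ge\ pz_1^{p-1}\sum_{i>k}e_i\ >\ 0 .$$

Using the concavity of $t^p$, Lemma 5, and $e_i\ge0$ for $i>m$, we get

$$\sum_{i\le k}(y_i^p-z_i^p)\ \le\ pz_1^{p-1}\sum_{i\le k}a_ie_i\ \le\ \frac{k}{m-k}\,pz_1^{p-1}\sum_{i>k}e_i\ \le\ \frac{k}{m-k}\,T .$$

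Let $\tau=\sum_{i\le k}z_i^p\big/\sum_{i>k}z_i^p$. Since $z_1>\dots>z_m$, we have $\tau>k/(m-k)$, so the left-hand side is less than $\tau T$. This means that $\sum_{i\le k}y_i^p<\tau\sum_{i>k}y_i^p$. As $\rho_p(k,\lambda)=\tau/(1+\tau)$, inequality (6) follows. ∎

## Appendix C
## Extremal graphs and proof of Theorem 3

Let $\omega=(c_m-c_{m+1})/c_m\ge1$. We have $\omega=1$ if $C(\lambda)$ is an integer, and $\omega=2$ if $C(\lambda)+\frac12$ is an integer. Edges have weight 1 unless stated otherwise.

**Optimality in Theorem 1.** We use stars of paths, as in [14]. Take $n\ge2$ paths of $m$ nodes, and join the last node of each to a common hub by an edge of weight $\omega$. If $\omega=2$, use two hubs and unit edges instead. This graph is admissible, and it is unweighted when $2C(\lambda)$ is an integer.

The signal equal to $\mathbf z$ on the first path, to $-\mathbf z/(n-1)$ on the others and to 0 on the hubs is an eigenvector for $\lambda$. The first $k$ nodes of the first path hold a share $(1-\frac1n)\rho_2(k,\lambda)$ of its energy. It remains to let $n\to\infty$.

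**Optimality in Theorem 2 and Corollary 1.** Let $\mathcal H_n$ consist of:

- a path with nodes $1,\dots,m$;
- two hubs, each joined to node $m$ by an edge of weight $\omega/2$;
- $n\ge1$ outer nodes, each joined to both hubs.

A cut that separates the hubs has weight at least $n$. Any other cut contains a unit edge or both edges of weight $\omega/2$. Hence $\mathcal H_n$ is admissible.

For $\phi\ge\theta$ close to $\theta$, set $\mu=2-2\cos\phi$ and

$$u_i=\cos((i-\tfrac12)\phi),\qquad h=\Big(1-\frac1\omega\Big)u_m+\frac{u_{m+1}}\omega,\qquad g=\frac h{\cos\phi}.$$

Let $\mathbf u$ take the values $u_1,\dots,u_m$ on the path, $h$ on the hubs and $g$ on the outer nodes. The equation $\mathbf L\mathbf u=\mu\mathbf u$ holds on the path and on the outer nodes. The entries of $\mathbf L\mathbf u$ sum to zero and the two hubs are symmetric, so it also holds on the hubs provided that

$$\sum_{i\le m}u_i+2h+ng=0.\tag{13}$$

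At $\phi=\theta$ we have $h=g=0$, and the left-hand side of (13) is positive. For any fixed $\phi$ slightly above $\theta$, both $h$ and $g$ are negative, so the left-hand side is negative for large $n$. Therefore, for large $n$, (13) has a root $\phi_n>\theta$, with $\phi_n\to\theta$.

For this root, the signal $\mathbf x^n=\mathbf u-g\mathbf 1$ belongs to $\mathrm{PW}_{\mathcal H_n}(\mu_n)$, where $\mu_n=2-2\cos\phi_n\to\lambda$. It vanishes on the outer nodes, tends to 0 on the hubs, and tends to $\mathbf z$ on the path.

We apply this construction to a cutoff $\lambda'<\lambda$. For large $n$, the signals belong to $\mathrm{PW}_{\mathcal H_n}(\lambda)$, and their norms, entropies and concentration ratios tend to those of the quarter cosine of $\lambda'$. Letting $\lambda'$ increase to $\lambda$ proves optimality.

**Proof of Theorem 3(a).** We use the standard null space argument [6], [15]. If $\mathbf t$ is supported in $\mathcal S$ and $\mathbf d$ is lowband, then

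$$\|\mathbf t+\mathbf d\|_p^p\ \ge\ \|\mathbf t\|_p^p+\|\mathbf d\|_p^p-2\|\mathbf d_{\mathcal S}\|_p^p .$$

The program thus corrects $k$ errors if every non-null lowband $\mathbf d$ has less than half of $\|\mathbf d\|_p^p$ on any $k$ nodes. Conversely, suppose that some lowband $\mathbf d$ has more than half on a set $\mathcal S$ of $k$ nodes. Let $\mathbf t$ equal $\mathbf d$ on $\mathcal S$ and 0 elsewhere. Then $\mathbf t-\mathbf d$ is feasible and has a smaller cost than $\mathbf t$, so the program fails.

Suppose that $\rho_p(k,\lambda)\le\frac12$. Since $\rho_p(k,\lambda)\ge\min(1,k/m)$, we have $k\le m/2$. If $N\ge m$, Theorem 2 gives the required property. If $N<m$, all lowband signals are constant by Lemma 3, and the property follows from $N>2k$.

Suppose instead that $\rho_p(k,\lambda)>\frac12$. By continuity, $\rho_p(k,\lambda')>\frac12$ for some $\lambda'<\lambda$. For large $n$, the signals $\mathbf x^n$ built from $\lambda'$ make the program fail.

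**Proof of Theorem 3(b).** Condition (7) means that $k\theta\le\pi/6$. If it holds, then $C(\lambda)\ge3k-\frac12$, so $m\ge3k$ and

$$\rho_1(k,\lambda)\le\frac{F_k}{F_{3k}}=\frac1{3-4\sin^2k\theta}\le\frac12 .$$

If $k\theta>\pi/6$ and $k<m$, then $k\theta<\pi/2$, and (3) gives $\rho_1(k,\lambda)\ge\sin k\theta>\frac12$. If $k\ge m$, then $\rho_1(k,\lambda)=1$.

**Proof of Theorem 3(c).** We build $\mathcal H_n$ from the cutoff $\lambda_k^*$, for which $\theta=\pi/(6k)$, $m=3k$ and $\omega=2$. The graph is then $K_{2,n+1}$ with a pendant path, so it is unweighted and planar. Since $\lambda>\lambda_k^*$, we have $\mathbf x^n\in\mathrm{PW}_{\mathcal H_n}(\lambda)$ for large $n$.

Here $g=\cos(3k\phi)\cos(\phi/2)/\cos\phi$. For large $n$, the signal $\mathbf x^n$ is positive on the path and equals $-g\mu/2>0$ on each hub. With $\mathcal S=\{1,\dots,k\}$, it follows that $2\|\mathbf x^n_{\mathcal S}\|_1-\|\mathbf x^n\|_1=D(\phi_n)$, where

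$$D(\phi)=\frac{2\sin k\phi-\sin3k\phi}{2\sin(\phi/2)}+(k+\mu)\,g .$$

We have $D(\theta)=0$ and

$$D'(\theta)=\frac{\sqrt3\,k}{2\sin(\theta/2)}\Big(1-\sqrt3\,(k+\lambda_k^*)\tan\frac{\pi}{6k}\Big).$$

Both $k\tan\frac\pi{6k}$ and $\lambda_k^*\tan\frac\pi{6k}$ decrease with $k$. For $k=2$, we have $\sqrt3\,(2+\lambda_2^*)\tan\frac\pi{12}<\sqrt3\times2.07\times0.268<1$. Hence $D'(\theta)>0$ for all $k\ge2$, and $D(\phi_n)>0$ for large $n$. The set $\mathcal S$ then holds more than half of $\|\mathbf x^n\|_1$, so the $L_1$ program fails to correct $k$ errors on $\mathcal H_n$. ∎
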